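# Error Amplification in Structured Dynamic Programming with Pruned Value Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate structured value iteration keeps its value trees small by pruning them after every backup. We ask how accurate such a method can be when good trees exist. Suppose that discounted returns lie in $[-1,1]$ and that each finite-horizon value function varies by at most $\eta$ on the leaves of some small tree. We consider randomized algorithms that see the action model only through backups of $T$ trees with at most $M$ leaves each, with no limit on other computation. For every such algorithm we construct a deterministic MDP, of description size polynomial in $T$, $\log M$ and $\log(1/\eta)$, on which its discounted error doubles at each stage. For a fixed discount rate $\beta$, the resulting value error and policy loss are at least of order $\eta$ if $\beta<1/2$, of order $\eta\log(1/\eta)$ if $\beta=1/2$, and of order $\eta^{\log_2(1/\beta)}$ if $\beta>1/2$. Optimal pruning and reordering matches these bounds within a factor of 7, using $O(\log(1/\eta))$ backups and a nonstationary policy. For deterministic algorithms the lower bound extends to decision diagrams with reordering, at the cost of a factor $2^{O(T)}$ in the size of the MDP.

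## 1 Introduction

A Markov decision process (MDP) described by a dynamic Bayesian network has exponentially many states, so dynamic programming must work with groups of states. Structured methods form these groups with decision trees [5]. Because exact trees can grow quickly, Boutilier and Dearden [4] proposed *approximate structured value iteration* (ASVI). It prunes the tree after each backup and labels each leaf with a range containing the true values of its states. APRICODD [12] applies the same idea to decision diagrams.

The error bounds in [4] are stated in terms of the width of the ranges that pruning happens to produce. They do not say how this width compares with the accuracy that small trees could achieve. For a *fixed* partition the comparison is well understood. If the optimal value function varies by at most $\eta$ on each block, aggregation has error at most $\eta/(1-\beta)$, where $\beta$ is the discount rate. This was proved by Tsitsiklis and Van Roy [13] (see also [8]) and recently extended to soft aggregation by Li and Bertsekas [11]. One might hope that a sufficiently clever pruning rule, perhaps allowed much larger trees, would do about as well without being told the partition.

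In this paper we show that, when $\beta>1/2$, no rule that works from the backed-up trees can do so. We assume that returns lie in $[-1,1]$ and that every finite-horizon value function varies by at most $\eta$ on the leaves of a small tree. The best range width that can be guaranteed after $t$ backups is then exactly

$$\eta\,\bigl(1+2\beta+\cdots+(2\beta)^{t-1}\bigr),$$

for as long as this quantity is at most $\beta^t$. The lower bound covers every algorithm that accesses the action model through a given number of tree backups. It allows randomization, arbitrary reordering, unlimited memory and computation, and trees exponentially large in the number of variables. For example, with $\beta=0.9$ and $\eta=10^{-6}$, such an algorithm can be forced to lose more than $0.079$. On the same MDP, one small fixed tree keeps all ranges within $0.00002$.

The closest earlier result we know is due to Du, Yang and Wang [7]. They observe that fitting value functions one level at a time can double the error at each level, and they prove that the factor 2 is unavoidable for a single bandit problem unless most arms are sampled. In their setting a different algorithm avoids the compounding. Our contribution is to force the doubling at every stage of one compact, stationary MDP, against all algorithms of the kind just described. Error amplification is also known for linear approximation and for learning from offline data [3, 9, 14, 15]. Those results rely on limited samples or limited coverage, whereas our algorithms see exact backups at every state. Finally, Allender et al. [1] show, under a complexity assumption, that some factored MDPs have no compact approximate solution. Our MDPs do have one.

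In Section 2 we define the problems and algorithms under study. Section 3 gives the upper bound. In Section 4 we describe an MDP that doubles pruning errors, and in Section 5 we use it to prove lower bounds for trees and for decision diagrams. We conclude with the limits of these results.

## 2 Ranged Value Trees and Backup Algorithms

States are assignments to a set of boolean variables. Each action is described by a dynamic Bayesian network with no arcs between post-action variables, and each conditional probability table (CPT) is a decision tree. Given a reward function $R$ and $0<\beta<1$, the Bellman backup is

$$(BV)(s)=R(s)+\beta\max_a\sum_{s'}\Pr(s,a,s')\,V(s').$$

It is monotone, and $B(V+c)=BV+\beta c$ for constants $c$. We write $V^0=R$ and $V^{t+1}=BV^t$, and $V^*$ for the optimal value function. Policies are deterministic but may be nonstationary. The *loss* of a policy $\pi$ is $\|V^*-V_\pi\|$, in the supremum norm.

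We call an MDP *$(K,\eta)$-compressible* if:

1. along every trajectory, every partial sum $\sum_{i=0}^t\beta^iR(s_i)$ lies in $[-1,1]$;
2. $R$ is given by a tree with at most $K$ leaves; and
3. for each $t$, there is a tree with at most $K$ leaves such that $V^t$ varies by at most $\eta$ on each leaf.

The first condition fixes the scale. It implies that the rewards after time $t$ contribute at most $\beta^{t+1}$ in absolute value to any return, so $\|V^*-V^t\|\le\beta^{t+1}$.

A *ranged tree* labels each leaf with an interval, and so defines a lower function $L$ and an upper function $U$. Its *span* is $\|U-L\|$. ASVI starts from a ranged tree enclosing $R$. Given $[L^t,U^t]$, it computes $[BL^t,BU^t]$ and chooses a ranged tree $[L^{t+1},U^{t+1}]$ enclosing it. By monotonicity, $L^t\le V^t\le U^t$ for all $t$. ASVI stops when, at every state, two consecutive ranges overlap or are within a given $\varepsilon\ge0$ of each other. It returns the midpoint function and a policy that is greedy for it.

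A *pruning rule* is any procedure, possibly randomized, that chooses the enclosing tree from the reward tree and the Q-trees and value trees produced so far. It may restructure the tree completely.

Our lower bound applies to a wider class of algorithms. A *query* is a tree $\Gamma$. The *answer* has an entry for each state $s$, action $a$, and variable tested at a node of $\Gamma$ that the successor of $s$ under $a$ reaches with positive probability. The entry is the branch that $s$ follows in that variable's CPT for $a$, including the probability at its end. This is the information from which a structured backup [4, 5] builds its Q-trees. In particular, it determines the backup of every labeling of $\Gamma$.

A *$(T,M)$-algorithm* is given the variables, the actions, the reward tree and the parameters $\beta,\eta,K$. On any network it makes at most $T$ adaptive queries, each with at most $M$ leaves, and then returns a policy. It has no other access to the network, but its randomness, memory and computation are unrestricted. This class includes ASVI with any pruning rule, its point-valued variants and its policy iteration variants, when they are cut off at these limits.

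## 3 The Accuracy of Optimal Pruning

Throughout, $0<\eta\le\beta$. Define

$$e_0=0,\qquad e_{t+1}=2\beta e_t+\eta,\qquad\text{so that}\qquad e_t=\eta\sum_{i<t}(2\beta)^i. \tag{1}$$

The ratio $e_t/\beta^t$ increases without bound. Let $H\ge1$ be the largest integer with $e_H\le\beta^H$, and let

$$E=e_H .$$

Since $\eta(2\beta)^{H-1}\le\beta^H$, we have $H\le\log_2(2/\eta)$. For fixed $\beta$ and $\eta\to0$,

$$E=\begin{cases}(1+o(1))\,\eta/(1-2\beta)&\text{if }\beta<1/2,\\ (1+o(1))\,\eta\log_2(1/\eta)&\text{if }\beta=1/2,\\ \Theta\bigl(\eta^{\log_2(1/\beta)}\bigr)&\text{if }\beta>1/2.\end{cases} \tag{2}$$

The first case holds because $H\to\infty$. In the second, $E=H\eta$ and $H2^H\le1/\eta<(H+1)2^{H+1}$. In the third, $e_t=\Theta(\eta(2\beta)^t)$, so $2^H=\Theta(1/\eta)$ and $E=\Theta(\beta^H)$.

By *optimal pruning* we mean starting from the exact reward tree and always choosing an enclosing tree of minimum span among those with at most $K$ leaves. We disregard the cost of finding this tree. Its analysis is the familiar triangle inequality argument for fitted iteration.

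**Prop. 1** *On a $(K,\eta)$-compressible MDP, the $t$th tree produced by optimal pruning has span at most $e_t$. The midpoint of the $H$th tree is within $7E/2$ of $V^*$. The policy that acts greedily for $L^H,L^{H-1},\dots,L^0$ in turn, and arbitrarily afterwards, has loss at most $7\beta E$.*

*Proof.* The initial span is $e_0=0$. If the $t$th span is at most $e_t$, then $V^t-e_t\le L^t\le U^t\le V^t+e_t$. Hence

$$V^{t+1}-\beta e_t\le BL^t\le BU^t\le V^{t+1}+\beta e_t. \tag{3}$$

Take the tree promised for $V^{t+1}$. On each of its leaves, all the backed-up ranges fit in one interval of length $2\beta e_t+\eta=e_{t+1}$. The optimal tree does at least as well.

By the choice of $H$, we have $\beta^{H+1}<e_{H+1}\le3E$. The midpoint therefore has error at most $E/2+\beta^{H+1}\le7E/2$.

Since $L^{t+1}\le BL^t$, induction shows that the stated policy earns at least $BL^H$ through time $H+1$. By (3), this is at least $V^{H+1}-\beta E$. The loss is thus at most $\beta E+2\beta^{H+2}\le7\beta E$. ∎

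This procedure is an $(H+1,K)$-algorithm. The factor 2 in (1) comes from allowing two states in one leaf to have errors in opposite directions. We show next that this can be forced at every stage.

## 4 An MDP that Doubles Pruning Errors

The idea is as follows. Suppose two states, a low one and a high one, differ in value by $e$ but always share a leaf. We add a layer of predecessors, some of which must pay a toll of about $e$. Ordinarily, those that pay move to the high state and those that do not move to the low state, so all have nearly the same value. We then plant two exceptions: one pays and moves to the low state, and the other does not pay and moves to the high state. Their values differ by about $2\beta e$. A small tree could isolate them, but no backup reveals where they are. If the set of states that pay is hard to describe with a tree, the exceptions can be made to share a leaf, and the step can be repeated.

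**Keys.** Fix a graph with vertices $1,\dots,n$ and edges $1,\dots,m$. For $x\in\{0,1\}^n$, say that $x$ *contains* edge $j$ if both endpoints of $j$ are 1 in $x$. Let $f(x)=1$ if $x$ contains some edge, and $f(x)=0$ otherwise.

A *key* consists of an index $j^*\in\{1,\dots,m\}$ and, for $1\le k\le H$ and $0\le j\le m$, two points $p_{kj},q_{kj}\in\{0,1\}^n$ with

$$f(p_{kj})=0,\qquad f(q_{kj})=1.$$

Let $\mathit{Lo}_k=\{p_{k0},\dots,p_{km}\}$ and $\mathit{Hi}_k=\{q_{k0},\dots,q_{km}\}$. These sets are disjoint. We also put $p_{0j}=q_{0j}=0^n$.

**States and rewards.** A state is a triple $(k,c,x)$ consisting of a level $k\in\{0,\dots,H+1,\bot\}$, a bit $c$, and $x\in\{0,1\}^n$. The level is written in binary, with unused codes treated as $\bot$. Define tolls

$$\tau_k=e_k+\eta/\beta\quad(0\le k<H),\qquad\tau_H=\tau_{H+1}=\tau_\bot=0.$$

The reward at $(k,c,x)$ is $-(1-c)\tau_k$, plus a prize of 1 if $k=0$. It does not depend on the key.

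**Actions.** The actions are $0,1,\dots,m$ and *quit*. All are deterministic. From $(k+1,c,x)$ with $0\le k<H$:

- action 0 leads to $(k,0,p_{k0})$ if $x\in\mathit{Lo}_{k+1}$, and to $(k,0,q_{k0})$ otherwise;
- action $j\ge1$, provided $x$ contains edge $j$, leads to $(k,1,q_{kj})$ if $x\in\mathit{Hi}_{k+1}$, and to $(k,1,p_{kj})$ otherwise.

From level $H+1$, action $j^*$ leads to $(H,1,q_{Hj^*})$ and every other action $j\ge1$ leads to $(H,1,p_{Hj})$. All remaining transitions lead to the sink $(\bot,1,0^n)$.

We write $s_0=(H+1,1,0^n)$. We also write $c_0=0$ and $c_j=1$ for $j\ge1$, so that action $j$ enters level $k$ only at $(k,c_j,p_{kj})$ or $(k,c_j,q_{kj})$.

**The network.** Each CPT first tests the level. For an action $j\ge1$ at levels $1,\dots,H$, it then tests the endpoints of edge $j$. If the new value of the variable is constant on the resulting branch, the branch ends. Otherwise we attach a subtree testing membership in the relevant set $\mathit{Lo}$ or $\mathit{Hi}$. A set of $d$ points can be isolated by a tree with at most $dn+1$ leaves, so each CPT has $O(Hmn)$ leaves.

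**Prop. 2** *For every key, the following hold.*

*(a) At level $k$, we have $V^t=R$ for $t<k$ and $V^t=V^*$ for $t\ge k$.*

*(b) For $1\le k\le H$ and all $c,j$, we have $V^*(k,c,q_{kj})-V^*(k,c,p_{kj})=e_k$.*

*(c) A policy whose first action at $s_0$ is not $j^*$ has loss at least $\beta E$.*

*(d) The MDP is $(K,\eta)$-compressible with $K=4(H+3)(2(m+1)n+1)$, and a single tree $\Gamma^*$ serves for all $t$.*

*Proof.* From level $k$ the prize cannot be reached in fewer than $k$ steps, and all other rewards are nonpositive. So quitting is optimal when $t<k$. Every trajectory is in the sink from time $k+1$ on. This gives (a).

Transitions do not depend on $c$, so $V^*(k,c,x)=F_k(x)-(1-c)\tau_k$ for some function $F_k$. We show by induction that, for $k\le H$,

$$F_k(q_{kj})=\beta^k,\qquad F_k(p_{kj})=\beta^k-e_k .$$

This holds for $k=0$, since $F_0\equiv1$. Assume it for some $k<H$. Using $\beta\tau_k=\beta e_k+\eta$, we obtain the values in Table 1.

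Table 1: Values at level $k+1$.

| Point $x$ | Best action | Successor | $F_{k+1}(x)$ |
|---|---|---|---|
| $x\in\mathit{Lo}_{k+1}$ | 0 | $(k,0,p_{k0})$ | $\beta^{k+1}-2\beta e_k-\eta$ |
| $f(x)=0$, $x\notin\mathit{Lo}_{k+1}$ | 0 | $(k,0,q_{k0})$ | $\beta^{k+1}-\beta e_k-\eta$ |
| $f(x)=1$, $x\notin\mathit{Hi}_{k+1}$ | any edge $j$ in $x$ | $(k,1,p_{kj})$ | $\beta^{k+1}-\beta e_k$ |
| $x\in\mathit{Hi}_{k+1}$ | any edge $j$ in $x$ | $(k,1,q_{kj})$ | $\beta^{k+1}$ |

The smallest entry is $\beta^{k+1}-e_{k+1}\ge0$, so moving to the sink is never better. In the last two rows, action 0 would earn the smaller value in the second row. This completes the induction and proves (b).

At $s_0$, action $j^*$ earns $\beta^{H+1}$. Any other action earns at most $\max\{0,\beta^{H+1}-\beta E\}=\beta^{H+1}-\beta E$. This proves (c).

For (d), note that $e_{k+1}=\beta(e_k+\tau_k)$ for $k<H$. The discounted tolls paid from such a level $k$ therefore total at most

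$$\sum_{i\le k}\beta^{k-i}\tau_i=e_{k+1}/\beta\le1 .$$

The other levels charge nothing, and the prize is collected at most once. So all partial sums lie in $[-1,1]$.

Let $\Gamma^*$ test the level and $c$ and then, at each level $1\le k\le H$, isolate the points of $\mathit{Lo}_k\cup\mathit{Hi}_k$. It has at most $K$ leaves. By (a) and the two middle rows of Table 1, each $V^t$ varies by at most $\eta$ on every leaf at these levels. At the other levels, $V^t$ does not depend on $x$. The reward tree tests only the level and $c$. ∎

## 5 Lower Bounds for Policy Construction

### 5.1 Value Trees

We now choose the key so that the algorithm never separates the pairs that matter. The following is our main result.

**Prop. 3** *Let $0<\eta\le\beta<1$, $T\ge1$, $M\ge2$ and $0<\rho<1$, and put*

$$m=\lceil(2HT\log_2M+1)/\rho\rceil .$$

*For every randomized $(T,M)$-algorithm there is a deterministic $(K,\eta)$-compressible MDP with $K=O(Hm^2)$, having $2m+O(\log(H+1))$ variables, $m+2$ actions and CPTs of size $O(K)$, on which the following both hold with probability at least $1-\rho$.*

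*(a) For every $t\le H$, every queried tree has a leaf on which both $V^t$ and $V^*$ vary by at least $e_t$.*

*(b) The returned policy has loss at least $\beta E$.*

*Proof.* Use the MDP of Section 4 with a graph consisting of $m$ disjoint edges, so that $n=2m$. Then $f$ is the set intersection function, and we draw the low points from its standard fooling set [10].

Choose independent uniform strings $z_{kj}\in\{0,1\}^m$. In $p_{kj}$, give the endpoints of edge $i$ the values $z_{kj}(i)$ and $1-z_{kj}(i)$. Independently, choose uniform indices $i_1,\dots,i_{H+1}\in\{1,\dots,m\}$. Obtain $q_{kj}$ from $p_{kj}$ by setting both endpoints of edge $i_k$ to 1, and let $j^*=i_{H+1}$. This is a valid key.

Every point of $\mathit{Hi}_k$ contains edge $i_k$ and no other edge. Consequently, for $1\le k\le H$, the state $(k,c_j,q_{kj})$ can be a successor under action $j$ only if $j=0$ or $j=i_{k+1}$. Call these $2H$ pairs $(k,j)$ *active*.

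Define a *decoy* network by replacing each successor $(k,c_j,q_{kj})$ under action $j$ by $(k,c_j,p_{kj})$. Its CPTs need no membership tests. It depends on the strings $z_{kj}$ but not on the indices $i_k$. Run the algorithm on the decoy. Let $D_{kj}$ be the set of edges having an endpoint that is tested on the path of $(k,c_j,p_{kj})$ in some queried tree. We claim that

$$\mathbb E\,|D_{kj}|\le T\log_2M. \tag{4}$$

To see this, fix the algorithm's coins and all strings other than $z_{kj}$. An answer depends on $z_{kj}$ only through the leaf reached by $(k,c_j,p_{kj})$. The sequence of these leaves therefore determines the run, and there are at most $M^T$ possible sequences. The strings producing a given sequence form a subcube in which exactly the coordinates in $D_{kj}$ are fixed. That sequence thus has probability $2^{-|D_{kj}|}$. Hence $\mathbb E|D_{kj}|$ is the entropy of the sequence, which is at most $T\log_2M$.

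Call the outcome *bad* if $i_k\in D_{kj}$ for some active pair $(k,j)$, or if the policy returned on the decoy begins with action $i_{H+1}$ at $s_0$. The indices $i_1,\dots,i_{H+1}$ are independent of each other and of the decoy run. By (4), each active pair contributes probability at most $(T\log_2M)/m$, and the policy contributes at most $1/m$. So a bad outcome has probability at most $\rho$.

Suppose the outcome is not bad, and consider any tree queried in the decoy run. For each active pair, the one variable on which $p_{kj}$ and $q_{kj}$ differ is not tested on the path of $(k,c_j,p_{kj})$. The state $(k,c_j,q_{kj})$ therefore follows the same path.

The true network differs from the decoy only at active pairs. For such a pair, the difference lies in the CPT of that one variable for action $j$, on branches that lead into level $k$. None of these branches appears in the answer. The two networks therefore give the same answer, and by induction on the queries the two runs are identical.

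In this common run, $(t,0,p_{t0})$ and $(t,0,q_{t0})$ share a leaf of every tree, for each $1\le t\le H$. Also, the policy does not choose $j^*$ at $s_0$. Prop. 2 now gives (a) and (b). We have shown that they hold with probability at least $1-\rho$ over the key and the coins. They therefore hold with at least that probability for some fixed key. ∎

Part (a) implies that any ranges on a queried tree that contain $V^t$ have span at least $e_t$. It also implies that any point labeling has error at least $E/2$ with respect to $V^*$.

Since $K$ grows only as $\log^2M$, we have $M\ge K$ for all large $M$. If also $T\ge H+1$, optimal pruning is itself a $(T,M)$-algorithm. In this regime the span bound of Prop. 1 is exactly optimal for every $t\le H$. Its value error and policy loss are within a factor of 7 of optimal, for all $\beta$ and $\eta\le\beta$.

### 5.2 Consequences for ASVI

ASVI can be run with either a size limit or an error tolerance. The next result covers both, and compares them with what the right tree achieves.

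**Prop. 4** *Fix a pruning rule, $\varepsilon\ge0$, $M\ge2$ and $0<\rho<1$. There is an MDP as in Prop. 3, with $T=H+3$, for which the following hold.*

*(a) With probability at least $1-\rho$, ASVI either produces a pruned tree with more than $M$ leaves, or returns a value function with error at least $E/2$ and a policy with loss at least $\beta E$.*

*(b) If the rule always keeps the span at most $\delta$, where $2\delta+\varepsilon<E$, then with probability at least $1-\rho$ it produces a pruned tree with more than $M$ leaves.*

*(c) Using instead the tree $\Gamma^*$ at every iteration, with the tightest enclosing ranges, keeps the span at most $2\eta/(1-\beta)$.*

*Proof.* By Prop. 2(a), $V^{H+1}=V^{H+2}$. The corresponding ranges must overlap, so ASVI produces at most $H+3$ pruned trees. Regard each of them as a query, including the last, from which the policy is computed. Cut ASVI off, returning an arbitrary policy, if it is about to exceed $M$ leaves or $H+3$ queries. Applying Prop. 3 to this algorithm gives (a).

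For $1\le t\le H$, the functions $V^t$ and $V^{t-1}$ differ by $\beta^t\ge E$ at $(t,1,q_{t1})$. Under the assumption of (b), their ranges are at least $E-2\delta>\varepsilon$ apart. So ASVI reaches its $H$th tree. On the event of Prop. 3, if it has not been cut off, that tree has span at least $E>\delta$. This is a contradiction, which proves (b).

For (c), we use the standard argument for a fixed partition [13]. Let $a_t=\|U^t-V^t\|$, so $a_0=0$. On each leaf, $U^{t+1}$ is the maximum of $BU^t\le V^{t+1}+\beta a_t$. Hence $a_{t+1}\le\beta a_t+\eta$, and $a_t\le\eta/(1-\beta)$. The same bound holds for $\|V^t-L^t\|$. ∎

For fixed $\beta$, $\eta$ and $\rho$, the number of variables is $O(\log M)$. The trees in (b) therefore have at least a constant power of the number of states as leaves, while $\Gamma^*$ has size quadratic in the number of variables.

### 5.3 Decision Diagrams with Reordering

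The proof of Prop. 3 does not apply to decision diagrams, since a small diagram computing parity separates every two neighboring points. We use a different graph and choose the key adversarially.

A *$(T,M)$-diagram algorithm* is defined like a $(T,M)$-algorithm, with two changes. Each query is an ordered decision diagram with at most $M$ nodes and its own variable order. The answer gives the probability of reaching each terminal, for every state and action. This covers APRICODD [12] with any pruning and reordering heuristics computed from the value and Q-functions.

To handle several orders we use the halving argument of Alon and Maass [2], followed by a rectangle bound. Arguments of this kind are standard for ordered diagrams; see, for example, [6].

**Prop. 5** *Let $0<\eta\le\beta<1$, $T\ge1$ and $M\ge2$. For every deterministic $(T,M)$-diagram algorithm there is a deterministic $(K,\eta)$-compressible MDP on which conclusions (a) and (b) of Prop. 3 hold, with terminals in place of leaves. It has $2^{O(T)}\log^2M+O(\log(H+1))$ variables, $2^{O(T)}\log^2M$ actions, $K=H\,2^{O(T)}\log^4M$, and CPTs of size $O(K)$.*

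*Proof.* Put

$$r=\lceil4T\ln M\rceil+2,\qquad w=8^{T+1}r^2,\qquad n=2^Tw,\qquad m=4^{T+1}n .$$

*The graph.* We need a graph in which any two disjoint sets of at least $w/2$ vertices are joined by an edge. Draw $m$ edges independently and uniformly, allowing repeats. Each joins two given such sets with probability at least $4^{-T}/2$, so all miss with probability at most $e^{-2n}$. There are at most $3^n<e^{2n}$ pairs of disjoint sets, so the required graph exists.

Let $\mu$ be the distribution on $\{0,1\}^n$ with independent bits, each equal to 1 with probability $\theta=(2m)^{-1/2}$. Then $\theta w=r$, and $\mu(f=1)\le m\theta^2=1/2$.

*The adversary.* For $1\le k\le H$ and $0\le j\le m$, keep a set $C_{kj}$, initially $\{0,1\}^n$. Given a query, partition $C_{kj}$ according to the terminal reached by $(k,c_j,x)$. Retain the part whose intersection with $\{f=0\}$ has the largest measure. Report that terminal for every transition into level $k$ under action $j$. All other transitions are independent of the key and are reported truthfully. At the end,

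$$\mu\bigl(C_{kj}\cap\{f=0\}\bigr)\ge M^{-T}/2. \tag{5}$$

We claim that each final set $C=C_{kj}$ also has a point with $f=1$. We may assume that exactly $T$ queries were made.

*Separating the orders.* There are disjoint sets $X,Y$ of $w$ vertices each such that, in each of the $T$ orders, one set entirely precedes the other. To find them, start with the two halves of the vertex set in the first order. Given two sets of size $h$, list their union in the next order. The first half of the list has at least $h/2$ elements of one set, and the second half then has at least $h/2$ elements of the other. Keep $h/2$ such elements of each set and continue.

*Bounding the measure.* Suppose that $f=0$ throughout $C$. Fix all bits outside $X\cup Y$, and cut each order between $X$ and $Y$. For a point of $C$, record in each diagram the first node on its path that lies beyond the cut, possibly a terminal. There are at most $M^T$ records.

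In each diagram, the recorded node depends only on the earlier of $X$ and $Y$. The terminal reached from that node depends only on the later. So the points of $C$ with a given record form a product $A\times A'$, where $A\subseteq\{0,1\}^X$ and $A'\subseteq\{0,1\}^Y$.

For a nonempty product, let $X'$ be the set of vertices that are 1 in some member of $A$, and define $Y'$ from $A'$ in the same way. No edge joins $X'$ to $Y'$, since some point of the product would contain it. So one of these sets has fewer than $w/2$ vertices. All points of the product therefore vanish on a common set of at least $w/2$ coordinates, and its conditional measure is at most $(1-\theta)^{w/2}\le e^{-r/2}$.

Summing over records and averaging over the fixed bits gives

$$\mu(C)\le M^Te^{-r/2}\le M^{-T}/e.$$

This contradicts (5) and proves the claim.

*The key.* Choose $p_{kj},q_{kj}\in C_{kj}$ with $f(p_{kj})=0$ and $f(q_{kj})=1$. Choose $j^*$ different from the policy's first action at $s_0$. Every answer given is correct for this key, and $(k,c_j,p_{kj})$ and $(k,c_j,q_{kj})$ share a terminal in every query. Prop. 2 completes the proof. ∎

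## 6 Concluding Remarks

Among algorithms that see the model through a limited number of tree backups, ranged value iteration with optimal pruning and reordering has the best worst-case accuracy, up to a factor of 7. For $\beta>1/2$, that accuracy is only a fractional power of what small trees can represent. Better pruning heuristics and larger size limits cannot change the exponent in (2).

The restriction on access to the model is necessary. The key can be read from the CPTs, and one two-leaf query per variable reveals the whole network. Prop. 3 allows $T\log M$ to be as large as a constant multiple of $n/H$, so little more can be asked in the number of queries. It does not rule out methods that choose their distinctions by inspecting the network directly, and it suggests that better guarantees must come from that direction.

Several questions remain open. Our MDPs have many actions, and their good trees are small but deep. We do not know whether the same exponent holds with a constant number of actions. For decision diagrams, we do not know whether randomization helps, or whether the factor $2^{O(T)}$ in Prop. 5 is needed.

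## References

[1] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. In *Advances in Neural Information Processing Systems 15*, 2002.

[2] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37:118–129, 1988.

[3] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332, 2023.

[4] C. Boutilier and R. Dearden. Approximating value trees in structured dynamic programming. In *Proceedings of the Thirteenth International Conference on Machine Learning*, 1996.

[5] C. Boutilier, R. Dearden, and M. Goldszmidt. Exploiting structure in policy construction. In *Proceedings of the Fourteenth International Joint Conference on Artificial Intelligence*, pages 1104–1111, 1995.

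[6] S. Buss, D. Itsykson, A. Knop, A. Riazanov, and D. Sokolov. Lower bounds on OBDD proofs with several orders. ECCC Report TR20-073, 2020.

[7] A. Y. Du, L. F. Yang, and R. Wang. Misspecified Q-learning with sparse linear function approximation: Tight bounds on approximation error. arXiv:2407.13622, 2024.

[8] G. J. Gordon. Stable function approximation in dynamic programming. In *Proceedings of the Twelfth International Conference on Machine Learning*, pages 261–268, 1995.

[9] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

[10] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[11] Y. Li and D. Bertsekas. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, 2025; revised 2026.

[12] R. St-Aubin, J. Hoey, and C. Boutilier. APRICODD: Approximate policy construction using decision diagrams. In *Advances in Neural Information Processing Systems 13*, pages 1089–1095, 2000.

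[13] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

[14] R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*, 2021.

[15] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374, 2020.
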